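# High-accuracy minimization of sums of norms with a diagonal Weiszfeld matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiszfeld's method minimizes a sum of norms through quadratic majorants. It can require a number of steps proportional to $1/\varepsilon$, and so can the conjugate gradient methods that take their stepsize from it. We study the problems whose Weiszfeld matrix is diagonal. For $m$ norms, $n$ unknowns and $M$ scalar residuals, we reach relative error $\varepsilon$ in $M+(m+n)^{3/2}$ operations, up to a power of $\log((M+n)/\varepsilon)$. Each term may have its own exponent $p\in[1,\infty]$ and its own coordinate weights, and the bound depends on neither. This covers the Fermat–Weber problem with missing data, in nearly linear time when $M\ge(m+n)^{3/2}$. For the proximal operator of Euclidean norms over arbitrarily overlapping groups, we remove the term $(m+n)^{3/2}$. Beyond the diagonal case, we show that high-accuracy isotropic total variation denoising on a square image is as hard as solving dense linear inequalities on a box. The algorithms are randomized, and costs are counted in exact real arithmetic.

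**Key Words.** Weiszfeld's method, majorization, Fermat–Weber problem, overlapping group Lasso, total variation, complexity.

## 1 Introduction

This paper deals with the minimization over $\mathbb R^n$ of

$$\mathcal J(x)=\tfrac12\|Hx-y\|^2+\sum_{i=1}^m\|B_ix-b_i\|_{p_i},\qquad p_i\in[1,\infty],\tag{1}$$

where $H$ is a diagonal matrix, possibly zero, and a norm without subscript is Euclidean. We stack the blocks into a matrix $B$ and a vector $b$ with $M\ge1$ rows.

When all $p_i\le2$, Weiszfeld's method (Refs. 1, 2) repeatedly minimizes a quadratic majorant of $\mathcal J$ with matrix

$$Q=H^{\mathrm t}H+B^{\mathrm t}\operatorname{diag}(\omega)B,\tag{2}$$

where the weights $\omega$ depend on the current residuals. Labat and Idier (Ref. 3) use a fixed number of scalar Weiszfeld updates, relaxed by $\theta\in(0,2)$, as the stepsize of a conjugate gradient (CG) method. They prove global convergence for smooth objectives, and they recommend this scheme in place of Weiszfeld's method for large problems. This raises a quantitative question: can an accurate solution be obtained for about the price of one Weiszfeld iteration, whatever the data?

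Neither method achieves this. Take $\mathcal J(x)=(1+4\varepsilon)|x|+|x-1|$ and start from $1/2$. On $(0,1)$, the derivative is $4\varepsilon$ and $Q\ge4$, so a relaxed update moves by at most $2\varepsilon$. Relative error $\varepsilon$ requires $x\le1/4$, hence at least $1/(8\varepsilon)$ updates.

The closest positive result is due to Cohen, Lee, Miller, Pachocki and Sidford (Ref. 4). They compute the Euclidean median of $m$ points of $\mathbb R^n$ in $O(mn\log^3(m/\varepsilon))$ operations. Their proof uses the fact that the Hessian is close to a multiple of the identity, except in one direction. With missing coordinates or a large exponent, the number of exceptional directions can be of order $n$. For $\ell_p$ distances, Refs. 5, 6 establish the convergence of Weiszfeld-type schemes. General interior point methods (Ref. 7) use of order $\sqrt M\log(1/\varepsilon)$ Newton steps.

Another instance of (1) is the proximal operator of the overlapping group Lasso. Fast exact algorithms exist for nested groups (Ref. 8), and network flow algorithms apply to $\ell_\infty$ norms (Ref. 9). For Euclidean norms with arbitrary overlaps, the usual tools are first-order methods (Ref. 10) and Weiszfeld's iteration itself (Ref. 11).

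In all these location and shrinkage problems, each row of $B$ has at most one nonzero entry, so that $Q$ is diagonal. We prove three results, in which $\tilde O$ hides a fixed power of the logarithm of the problem size divided by $\varepsilon$.

- Every problem of this kind is solved to relative error $\varepsilon$ in $\tilde O(M+(m+n)^{3/2})$ operations, uniformly in the data and the exponents (Theorem 4.1).
- For the Euclidean overlapping group Lasso, a point within $\varepsilon\|y\|$ of the minimizer is obtained in $\tilde O(M+n)$ operations (Theorem 4.2).
- For isotropic total variation denoising, the rows of $B$ have two nonzero entries. A nearly linear bound there would give a nearly linear bound for dense linear inequalities on a box (Theorem 5.1).

The first result keeps the majorization principle, but applies it to a dual problem and replaces parabolas by secants on a geometric grid. Each iteration then halves the error, up to an arbitrarily small tolerance. In the diagonal case, an iteration is a generalized flow problem, to which we apply the algorithm of Jiang, Kapralov, Li and Sidford (Ref. 12). The second result rests on the concavity of Weiszfeld's map in two different systems of coordinates.

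Section 2 states the assumptions and the two algorithms that we borrow. Section 3 studies the secant majorants. Section 4 proves the complexity bounds. Section 5 treats image restoration and discusses the scope of the results.

## 2 Preliminaries

Arithmetic operations, comparisons and real powers are exact and have unit cost. Throughout, $\varepsilon\in(0,1/2)$, and all implied constants are absolute.

**Assumption 1.** *Each row of $B$ has at most one nonzero entry.*

The overlapping group Lasso corresponds to a stronger condition.

**Assumption 2.** *Assumption 1 holds, $H=I$, $b=0$, and $p_i=2$ for all $i$.*

We use two published algorithms.

**Lemma 2.1** (Ref. 12). *Consider a feasible linear program*

$$\min\{c^{\mathrm t}\xi:\ A\xi=h,\ 0\le\xi\le\bar\xi\},$$

*where $A\in\mathbb R^{N\times N'}$ has at most two nonzero entries per column. Let $W\ge2$ bound the absolute values of the nonzero data and of their inverses, and let $\delta\in(0,1/2)$. A randomized algorithm using $(N'+N^{3/2})\log^{O(1)}(NN'W/\delta)$ operations returns, with probability at least $2/3$, a vector with $0\le\xi\le\bar\xi$, $\|A\xi-h\|_\infty\le\delta$, and cost at most $\delta$ above the optimum.*

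This is the generalized minimum cost flow problem in matrix form. A column with two entries of opposite signs is an arc with a gain. The other columns are turned into arcs by adjoining a negated copy of every equation (Ref. 13).

**Lemma 2.2** (Ref. 14, Theorems 1.2 and 3.1). *Let $G$ be symmetric, with $N'$ nonzero entries, nonpositive off-diagonal entries and positive row sums. Let $\delta\in(0,1/2)$. In $N'\log^{O(1)}(N'/\delta)$ expected operations, one can compute a vector $v$ such that, with probability at least $1-\delta$,*

$$\|v-G^{-1}h\|_G\le\delta\|G^{-1}h\|_G,\qquad\text{where }\|v\|_G^2=v^{\mathrm t}Gv.$$

Ref. 14 deals with Laplacians of connected graphs. The matrix $G$ becomes one when a ground vertex is added.

## 3 Properties of the secant majorants

Let $f$ be convex on a compact interval $Z$. Fix $a\in Z$ and $h>0$. Take as nodes the endpoints of $Z$, the point $a$, and the points $a\pm2^lh$, $l=0,1,\dots$, that lie in $Z$. There are $O(\log(2+|Z|/h))$ nodes. Let $\hat f(\cdot,a)$ be the piecewise affine interpolant of $f$ at these nodes. It is convex, it majorizes $f$, and it equals $f$ at $a$.

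**Lemma 3.1.** *If $f$ is $U$-Lipschitz, then*

$$\hat f\Big(\frac{a+w}2,a\Big)\le\frac{f(a)+f(w)}2+Uh,\qquad\forall w\in Z.\tag{3}$$

*Proof.* By symmetry, suppose $w>a$, and put $c=(a+w)/2$. If $w-a\ge h$, some node $\tau$ lies in $[c,w]$. The convexity of $\hat f$, and then of $f$, gives

$$\frac{\hat f(c,a)-f(a)}{c-a}\le\frac{f(\tau)-f(a)}{\tau-a}\le\frac{f(w)-f(a)}{w-a}.$$

This is (3) without its last term. If $w-a<h$, the two outer quotients belong to $[-U,U]$, so the error is at most $2U(c-a)\le Uh$. □

No curvature enters (3). Moreover, the nodes and the midpoint do not depend on $f$, so (3) holds simultaneously for an objective and for any number of constraints. To exploit this, consider on a box $Z_1\times\dots\times Z_D$ the function

$$\mathcal P(z)=F_0(z)+\sum_{k=1}^N\psi_k(F_k(z)),\qquad F_k(z)=c_k+\sum_{e=1}^Df_{ke}(z_e).\tag{4}$$

Each $f_{ke}$ is convex and is evaluated at unit cost. For each $k\ge1$, either $\psi_k(s)=\max(s,0)$, or $\psi_k(s)=|s|$ and $F_k$ is affine. Let $U\ge2$ bound the lengths $|Z_e|$, the values $|c_k|$ and $|f_{ke}|$, and the Lipschitz constants of the $f_{ke}$.

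Define $\widehat{\mathcal P}(\cdot,z)$ by replacing each $f_{ke}$ with $\hat f_{ke}(\cdot,z_e)$. Affine functions are unchanged, so $\widehat{\mathcal P}(\cdot,z)\ge\mathcal P$. One iteration chooses a point $z^+$ of the box such that

$$\widehat{\mathcal P}(z^+,z)\le\min\widehat{\mathcal P}(\cdot,z)+\delta.\tag{5}$$

**Lemma 3.2.** *Every iteration (5) satisfies*

$$\mathcal P(z^+)-\min\mathcal P\le\tfrac12\big(\mathcal P(z)-\min\mathcal P\big)+\delta+(N+1)DUh.\tag{6}$$

*Proof.* Let $z^*$ minimize $\mathcal P$, and let $\bar z=(z+z^*)/2$. By Lemma 3.1, the interpolated function $\widehat F_k$ satisfies

$$\widehat F_k(\bar z)\le\tfrac12\big(F_k(z)+F_k(z^*)\big)+DUh.$$

If $F_k$ is affine, equality holds without the last term. Each $\psi_k$ is convex and 1-Lipschitz, and it is nondecreasing whenever $F_k$ is not affine. Hence

$$\widehat{\mathcal P}(\bar z,z)\le\tfrac12\big(\mathcal P(z)+\mathcal P(z^*)\big)+(N+1)DUh.$$

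Finally, $\mathcal P(z^+)\le\widehat{\mathcal P}(z^+,z)\le\widehat{\mathcal P}(\bar z,z)+\delta$. □

The second useful property is that interpolation preserves the incidence between variables and penalties.

**Theorem 3.1.** *Suppose that each variable occurs in at most two of $F_1,\dots,F_N$. Then a point with $\mathcal P(z)\le\min\mathcal P+\varepsilon$ can be computed, with probability at least $9/10$, in*

$$(D+N^{3/2})\log^{O(1)}\big((D+N)U/\varepsilon\big)$$

*operations.*

*Proof.* In this proof, "polynomial" refers to $(D+N)U/\varepsilon$. The error at any starting point is at most $2(N+1)(D+1)U$. By Lemma 3.2, logarithmically many iterations suffice, with $h$ and $\delta$ inverse polynomial. It remains to implement (5).

Let $\tau_{e0}<\tau_{e1}<\cdots$ be the nodes of the variable $z_e$. Introduce one variable $\xi_{el}\in[0,1]$ per segment, and put

$$z_e(\xi)=\tau_{e0}+\sum_l(\tau_{el}-\tau_{e,l-1})\xi_{el},$$

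$$\Phi_k(\xi)=c_k+\sum_e\Big[f_{ke}(\tau_{e0})+\sum_l\big(f_{ke}(\tau_{el})-f_{ke}(\tau_{e,l-1})\big)\xi_{el}\Big].$$

The secant slopes are nondecreasing in $l$. Therefore $\Phi_k(\xi)\ge\widehat F_k(z(\xi))$. Equality holds for all $k$ when the segments are filled from left to right, and for all $\xi$ when $F_k$ is affine. Consequently,

$$\Pi(\xi)=\Phi_0(\xi)+\sum_{k=1}^N\psi_k(\Phi_k(\xi))$$

majorizes $\widehat{\mathcal P}(z(\xi),z)$ and has the same minimum.

Replace by zero all coefficients of the $\Phi_k$ that are smaller than $\delta'$ in absolute value. This changes $\Pi$ by at most a polynomial multiple of $\delta'$. For $k\ge1$, write

$$\Phi_k(\xi)=\sigma_k^+-\sigma_k^-,\qquad0\le\sigma_k^\pm\le W_0,$$

where $W_0$ is a polynomial bound on all $|\Phi_k|$. Replace the $k$th penalty by $\sigma_k^+$ or by $\sigma_k^++\sigma_k^-$, according to $\psi_k$.

We obtain a feasible linear program with $N$ equations and $O(N+D\log(U/h))$ variables, whose optimum is $\min\Pi$. Each column has at most two nonzero entries, so Lemma 2.1 applies with polynomial $W$. At tolerance $\delta'$, it returns $\xi$ with $\Pi(\xi)\le\min\Pi+(N+1)\delta'$. A small inverse polynomial $\delta'$ thus gives (5).

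We repeat each call logarithmically many times and keep the output in $[0,1]$-bounds with the smallest value of $\Pi$. The total failure probability is then below $1/10$. □

**Remark 3.1.** Piecewise affine approximation is classical in separable programming (Ref. 15). Hochbaum and Shanthikumar (Ref. 16) reduce separable objectives under linear constraints to logarithmically many linear programs, whose size depends on the subdeterminants of the constraint matrix. Testing a model at a shortened step toward the optimum is the argument used in iterative refinement for $\ell_p$ regression (Ref. 17). Lemma 3.2 allows nonlinear constraints, and involves neither subdeterminants nor a growth exponent.

## 4 Global complexity

### 4.1 Arbitrary exponents and weights

A norm is not separable, and secants cannot be applied to it directly. However, its dual ball is described by a separable inequality.

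**Theorem 4.1.** *Under Assumption 1, a point with $\mathcal J(x)\le(1+\varepsilon)\min\mathcal J$ can be computed, with probability at least $9/10$, in*

$$\big(M+(m+n)^{3/2}\big)\log^{O(1)}\big((M+n)/\varepsilon\big)$$

*operations. The bound does not depend on the entries of $H,y,B,b$ or on the exponents $p_i\in[1,\infty]$.*

*Proof.* Write $\mathcal J^*=\min\mathcal J$, and discard the variables on which $\mathcal J$ does not depend.

*Normalization.* Let $\mathcal J_1$ be (1) with all exponents equal to 1. Then $\mathcal J\le\mathcal J_1\le M\mathcal J$. By Assumption 1, $\mathcal J_1$ is a sum of piecewise quadratic functions of one variable, so it is minimized exactly by sorting. If its minimum is zero, we are done.

Otherwise, translate its minimizer to the origin and multiply the objective by a constant, so that $\mathcal J_1(0)=1$. Then rescale each variable so that the largest absolute entry in its columns of $B$ and $H$ equals 1. These operations preserve the form (1) and the relative error. They give

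$$1/M\le\mathcal J^*\le1,\qquad\|b\|_1\le1,\qquad\|y\|^2\le2.$$

Considering the residual in which $x_j$ has coefficient $\pm1$, we obtain

$$\mathcal J(x)\le1\ \Longrightarrow\ \|x\|_\infty\le3.\tag{7}$$

On $[-3,3]^n$, the function $\mathcal J$ is $5(M+n)$-Lipschitz for the $\ell_\infty$ norm.

*Regularization.* Let $q_i$ be the conjugate exponent of $p_i$. Replace $p_i$ by 1 whenever $q_i>8M/\varepsilon$, and call the new objective $\mathcal J'$. Hölder's inequality gives

$$\mathcal J\le\mathcal J'\le M^{\varepsilon/8M}\mathcal J\le(1+\varepsilon/4)\mathcal J.$$

From now on, $p_i$ and $q_i$ denote the modified exponents. Let $\lambda=\varepsilon/(18nM)$, and let $\hat x$ minimize $\mathcal J'(x)+\lambda\|x\|^2/2$. Comparison with $x=0$ shows that $\mathcal J'(\hat x)\le1$, so $\|\hat x\|_\infty\le3$. Comparison with a minimizer of $\mathcal J$, using (7), shows that

$$\mathcal J(\hat x)\le(1+\varepsilon/4)\mathcal J^*+\varepsilon/(4M)\le(1+\varepsilon/2)\mathcal J^*.\tag{8}$$

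*A penalized dual.* Let $\Lambda=H^2+\lambda I$ and $g=Hy$. For $u\in[-1,1]^M$, split into blocks $u_i$, put

$$\pi_i(u)=\max\big(\|u_i\|_{q_i}^{q_i}-1,\,0\big)\ \text{ if }p_i>1,\qquad\pi_i(u)=0\ \text{ if }p_i=1.$$

In both cases, $\|u_i\|_{q_i}\le1+\pi_i(u)$. For $x\in[-3,3]^n$, define

$$\mathcal P(u,x)=b^{\mathrm t}u+\tfrac12x^{\mathrm t}\Lambda x+3\|B^{\mathrm t}u+\Lambda x-g\|_1+\sum_i\pi_i(u).\tag{9}$$

Let $r_i=\|B_i\hat x-b_i\|_{p_i}$, so that $r_i\le1$. Hölder's inequality yields

$$u^{\mathrm t}(B\hat x-b)\le\sum_ir_i+\sum_i\pi_i(u),$$

$$u^{\mathrm t}B\hat x\ge g^{\mathrm t}\hat x-x^{\mathrm t}\Lambda\hat x-3\|B^{\mathrm t}u+\Lambda x-g\|_1.$$

Combining these inequalities, we get

$$\mathcal P(u,x)\ge\Big[g^{\mathrm t}\hat x-\tfrac12\hat x^{\mathrm t}\Lambda\hat x-\sum_ir_i\Big]+\tfrac12(x-\hat x)^{\mathrm t}\Lambda(x-\hat x).\tag{10}$$

The optimality condition at $\hat x$ provides $\hat u$ such that

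$$\|\hat u_i\|_{q_i}\le1,\qquad\hat u_i^{\mathrm t}(B_i\hat x-b_i)=r_i,\qquad B^{\mathrm t}\hat u+\Lambda\hat x=g.$$

Thus equality holds in (10) at $(\hat u,\hat x)$, and

$$\mathcal P(u,x)-\min\mathcal P\ge\lambda\|x-\hat x\|^2/2.\tag{11}$$

*Conclusion.* The function (9) has the form (4), with $D=M+n$, $N\le m+n$ and $U=O(M/\varepsilon)$. Each $x_j$ occurs in one penalty. Each component of $u$ occurs in at most one $\pi_i$ and, by Assumption 1, in at most one component of $B^{\mathrm t}u$. We may therefore apply Theorem 3.1 with accuracy

$$\frac\lambda2\Big(\frac{\varepsilon}{10M(M+n)}\Big)^2.$$

By (11) and the Lipschitz bound, the output satisfies $\mathcal J(x)\le\mathcal J(\hat x)+\varepsilon/(2M)$. Together with (8) and $\mathcal J^*\ge1/M$, this proves the theorem. □

**Corollary 4.1.** *Let $a_1,\dots,a_m\in\mathbb R^n$, let $W_i$ be nonnegative diagonal matrices, and let $p_i\in[1,\infty]$. If $\sqrt m\le n\le m^2$, the Fermat–Weber objective $\sum_i\|W_i(x-a_i)\|_{p_i}$ can be minimized to relative error $\varepsilon$ in $\tilde O(mn)$ operations, with probability at least $9/10$.*

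*Proof.* Here $M=mn$ and $(m+n)^{3/2}=O(mn)$. □

A zero diagonal entry of $W_i$ represents a missing coordinate of $a_i$.

### 4.2 Overlapping Euclidean groups

Group penalties are often very sparse, and then $(m+n)^{3/2}$ dominates $M$. Under Assumption 2, we avoid this term by accelerating Weiszfeld's iteration itself. This subsection does not use Lemma 2.1.

Write $\|B_ix\|^2=\sum_ja_{ij}x_j^2$. At most $M$ of the numbers $a_{ij}\ge0$ are nonzero. Operations and inequalities on vectors are understood componentwise. For $\rho>0$ and $s\in(0,\infty)^m$, define

$$Q_j(s)=1+\sum_ia_{ij}s_i^{-1/2},\qquad X_j(s)=\frac{y_j}{Q_j(s)},\qquad T_{\rho,i}(s)=\rho+\sum_ja_{ij}X_j(s)^2.\tag{12}$$

The map $T_\rho$ is Weiszfeld's iteration, expressed in the squared smoothed norms, for

$$\mathcal J_\rho(x)=\tfrac12\|x-y\|^2+\sum_i\big(\rho+\|B_ix\|^2\big)^{1/2}.$$

Let $x^\rho$ minimize $\mathcal J_\rho$, and put $s_i^\rho=\rho+\|B_ix^\rho\|^2$. The optimality condition gives $x^\rho=X(s^\rho)$ and $s^\rho=T_\rho(s^\rho)$.

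**Lemma 4.1.** *The following properties hold.*

*(a) The components of $T_\rho$ are nondecreasing and concave. The components of $c\mapsto T_\rho(c^{-2})^{-1/2}$ are also concave.*

*(b) $T_{\kappa\rho}(\kappa s)\le\kappa T_\rho(s)$ for $\kappa\ge1$.*

*(c) If $s\ge T_\rho(s)$, then $s\ge s^\rho$. If $\rho'\le\rho$, then $s^{\rho'}\ge(\rho'/\rho)s^\rho$.*

*Proof.* For $r>0$ and nonnegative weights that are not all zero, the function $(\sum_kw_kv_k^{-r})^{-1/r}$ is concave and nondecreasing on the positive orthant. With $r=1/2$ and one argument fixed at 1, this applies to $Q_j^{-2}$, and hence gives the claims on $T_\rho$. With $r=2$, it applies to

$$T_{\rho,i}(c^{-2})^{-1/2}=\Big(\rho+\sum_ja_{ij}y_j^2\big(1+\textstyle\sum_ka_{kj}c_k\big)^{-2}\Big)^{-1/2}.$$

This proves (a). Property (b) follows from $Q_j(\kappa s)\ge\kappa^{-1/2}Q_j(s)$.

For (c), suppose that $\kappa=\max_is_i^\rho/s_i>1$. Then

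$$s^\rho\le T_\rho(\kappa s)<T_{\kappa\rho}(\kappa s)\le\kappa s,$$

which contradicts the definition of $\kappa$. Finally, by (b), the vector $s=(\rho/\rho')s^{\rho'}$ satisfies $s\ge T_\rho(s)$. □

**Definition 4.1.** *A positive vector $s$ is $(\rho,\eta)$-centered if $s\ge T_\rho(s)$ and $s^\rho\ge(1-\eta)s$.*

The two concavity properties bound the fixed point from opposite sides with the same Jacobian. As a result, Newton's method has a basin of quadratic convergence that does not depend on the data.

**Lemma 4.2.** *Let $s$ be $(\rho,\eta)$-centered, with $\eta\le1/8$. Then the Newton iterate $s^+$ for the equation $s=T_\rho(s)$ is well defined, satisfies $s^+\le s$, and is $(\rho,2\eta^2)$-centered.*

*Proof.* Write $T=T_\rho(s)$, $\alpha=s/T-1\ge0$, and

$$P_{ik}=\frac{s_k}{T_i}\frac{\partial T_i}{\partial s_k}=\frac1{T_i}\sum_ja_{ij}X_j^2\,\frac{a_{kj}s_k^{-1/2}}{Q_j}.$$

The matrix $P$ is nonnegative, with row sums smaller than 1. Hence $L=I+\operatorname{diag}(\alpha)-P$ has a nonnegative inverse. Newton's equation $s^+=T+T_\rho'(s)(s^+-s)$ reads

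$$s^+=s(1-h),\qquad Lh=\alpha.\tag{13}$$

We have $h\ge0$. Since $L(\mathbf 1-h)=\mathbf 1-P\mathbf 1>0$, we also have $h<1$. The concavity of $T_\rho$ then gives $T_\rho(s^+)\le s^+$.

Let $e=1-s^\rho/s$, whose components lie in $[0,\eta]$, and let $v=(1-e)^{-1/2}-1$. Since $\eta\le1/8$,

$$e/2\le v\le2\eta/3.$$

The map $c\mapsto T_\rho(c^{-2})^{-1/2}$ has logarithmic Jacobian $P$ at $c=s^{-1/2}$, and it fixes the point $c(1+v)$. Its concavity gives

$$1+v\le(1+\alpha)^{1/2}(1+Pv).$$

Using $(1+\alpha)^{-1/2}\ge1-\alpha/2$, we deduce that $v-Pv\le\alpha(1+v)/2$. Thus

$$Lv\le\alpha(1+3v)/2\le(1+2\eta)\alpha/2.$$

Applying $L^{-1}$, we obtain $e\le2v\le(1+2\eta)h$. Therefore

$$\frac{s^\rho}{s^+}=\frac{1-e}{1-h}\ge1-\frac{2\eta e}{1+2\eta-e}\ge1-2\eta^2.\qquad\square$$

**Theorem 4.2.** *Under Assumption 2, let $x^*$ minimize $\mathcal J$. A point with $\|x-x^*\|\le\varepsilon\|y\|$ can be computed, with probability at least $9/10$, in $(M+n)\log^{O(1)}((M+n)/\varepsilon)$ expected operations.*

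*Proof.* The case $y=0$ is trivial. Otherwise, scale $x$, $y$ and $B$ by a common factor so that $\|y\|=1$. It suffices to reach distance $3\varepsilon$.

*Reduction.* Let $S=n/\varepsilon^4$. Fix $x_j=0$ whenever $y_j=0$ or some $a_{ij}$ exceeds $S$. Since $\|B_ix^*\|\le\mathcal J(0)=1/2$, the coordinates of $x^*$ of the second kind form a vector of norm at most $\varepsilon^2/2$. Setting all the fixed coordinates of $x^*$ to zero therefore increases $\mathcal J$ by at most $\varepsilon^2/2$. By strong convexity, the minimizer of the reduced problem is within $\varepsilon$ of $x^*$. We work with the reduced problem, for which

$$\rho\le T_\rho(s)\le\rho+S.$$

In particular, $s=8S\mathbf 1$ is $(7S,1/8)$-centered.

*One iteration.* Let $s$ be $(\rho,\eta)$-centered with $\eta\le1/8$, so that $s^+\le s\le2(\rho+S)$. Choose $\gamma\in(0,1/16]$, and put

$$\rho'=(1-\gamma)\rho,\qquad\delta=\frac{\gamma\rho}{4(\rho+S)}.$$

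Let $\tilde s$ satisfy $|\tilde s-s^+|\le\delta s^+$. By Lemmas 4.1 and 4.2,

$$T_{\rho'}(\tilde s)\le(1+\delta)T_{\rho'}(s^+)\le(1+\delta)(s^+-\gamma\rho)\le(1-\delta)s^+\le\tilde s,$$

$$s^{\rho'}\ge(1-\gamma)(1-\eta/4)(1-\delta)\tilde s.$$

Hence $\tilde s$ is $(\rho',\eta/4+5\gamma/4)$-centered.

*Number of iterations.* First use $\gamma=1/16$, which preserves $\eta=1/8$, until $2m\sqrt\rho\le\varepsilon^2$. Then use $\gamma=\eta/5$, which halves $\eta$, until $\eta\le\varepsilon$. This takes $O(\log((M+n)/\varepsilon))$ iterations. Throughout, $\rho$, $1/\rho$ and $1/\delta$ are polynomial in $(M+n)/\varepsilon$.

Return $X(s)$. Since $\mathcal J\le\mathcal J_\rho\le\mathcal J+m\sqrt\rho$, strong convexity places $x^\rho$ within $\varepsilon$ of the reduced minimizer. Moreover,

$$1\le X_j(s)/x_j^\rho\le(1-\eta)^{-1/2}\le1+\eta$$

and $\|x^\rho\|\le1$, so $\|X(s)-x^\rho\|\le\varepsilon$. The total error is at most $3\varepsilon$.

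*Cost of an iteration.* Put $\omega_{ij}=a_{ij}X_j^2/\sqrt{s_i}$. With auxiliary unknowns $\zeta_j$, the system (13) is equivalent to

$$\sqrt{s_i}\,h_i-\sum_j\omega_{ij}\zeta_j=\frac{s_i-T_i}{\sqrt{s_i}},\qquad\Big(X_j^2+\sum_i\omega_{ij}\Big)\zeta_j-\sum_i\omega_{ij}h_i=0.\tag{14}$$

Its matrix $G$ is symmetric, with $O(M+n)$ nonzero entries and nonpositive off-diagonal entries. Its row sums are $(s_i-T_i+\rho)/\sqrt{s_i}\ge\rho/\sqrt{s_i}$ and $X_j^2>0$. Thus Lemma 2.2 applies.

Let $\bar s=\max_is_i$. Every vector satisfies $\|(h',\zeta')\|_G^2\ge\rho\|h'\|^2/\sqrt{\bar s}$. Since $0\le h<1$, the solution of (14) satisfies $\|(h,\zeta)\|_G^2\le m\sqrt{\bar s}$. A relative error $\delta'$ in Lemma 2.2 therefore changes each $h_i$ by at most $\delta'(m\bar s/\rho)^{1/2}$. Since $s^+\ge s^\rho\ge7s/8$, an inverse polynomial $\delta'$ provides $\tilde s$. It also makes the total failure probability smaller than $1/10$. □

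**Remark 4.1.** The comparison argument of Lemma 4.1(c) is the one used for standard interference functions (Ref. 18). The monotonicity of Newton's method under a convexity hypothesis is also classical (Ref. 19). The second concavity property is what supplies the absolute constants in Lemma 4.2.

## 5 Discussion

### 5.1 The image restoration case

The main application considered in Ref. 3 is edge-preserving image restoration. A basic model is isotropic total variation denoising (Ref. 20). For an image $x\in\mathbb R^{\nu\times\nu}$, it reads

$$\mathcal J(x)=\tfrac12\|x-y\|^2+\sum_{k,l}\|(\nabla x)_{kl}\|,\qquad(\nabla x)_{kl}=(x_{k+1,l}-x_{kl},\ x_{k,l+1}-x_{kl}),\tag{15}$$

where differences that leave the image are set to zero. The matrix (2) is now the identity plus a weighted grid Laplacian. By Lemma 2.2, one Weiszfeld iteration still has nearly linear cost. Nevertheless, the choice of $y$ alone can encode arbitrary linear inequalities.

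**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $A\in[-1,1]^{r\times r}$ and $\beta\in[-1,1]^r$, and suppose that $Az\le\beta$ has a solution in $[0,1]^r$. In $O(r^2)$ operations, one can construct an image $y$ of side $O(r)$, with entries $O(1)$, such that any $x$ with*

$$\mathcal J(x)\le(1+c\,\varepsilon^4r^{-32})\min\mathcal J$$

*in (15) yields, in $O(r)$ operations, a point $z\in[0,1]^r$ with $Az\le\beta+\varepsilon\mathbf 1$.*

*Proof.* We lay out a matrix-vector product along the antidiagonals of the image, and enforce it by prescribing the direction of the gradient at every pixel.

*Homogeneous form.* Let $d=r+1$ and $K_j=10d+2j$. For $\xi\in\mathbb R^d$, put

$$\tau(\xi)=\xi_d/K_d,\qquad z_j(\xi)=\xi_j-K_j\tau(\xi),\quad j\le r.$$

Write the $3r$ inequalities $\tau\beta-Az\ge0$, $z\ge0$, $\tau\mathbf 1-z\ge0$ as $\ell_i^{\mathrm t}\xi\ge0$. Then $\|\ell_i\|_1\le3r$. Each solution $z$ corresponds to a vector $\xi^z$ with $\tau=1$ and

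$$10d<\xi_1^z<\dots<\xi_d^z=12d.$$

Let $c_0=0$ and $c_i=(\ell_1+\dots+\ell_i)/(117r^2)$, so that $\|c_i\|_1\le1/13$. Put $\alpha_{ij}=c_{ij}/(1-\sum_{k>j}c_{ik})$. Then $\sum_j|\alpha_{ij}|\le1/12$. Starting from $w=0$, consider the updates

$$w\leftarrow w+\alpha_{ij}(\xi_j-w),\qquad j=1,\dots,d.\tag{16}$$

By induction, after $j$ updates,

$$w=\sum_{k\le j}c_{ik}\xi_k\Big/\Big(1-\sum_{k>j}c_{ik}\Big).$$

The final value is $c_i^{\mathrm t}\xi$. For $\xi=\xi^z$, all intermediate values lie in $[-d,d]$.

*A computation on a row of cells.* Let $R=3r+d$. From left to right, the initial row contains:

- $2R+1$ padding cells, of value $13d$;
- accumulators numbered $3r,\dots,1,0$, of value 0;
- carriers numbered $1,\dots,d$, of values $\xi_j^z$;
- $2R+1$ further padding cells, of value $13d$.

Let $\nu=O(r)$ be its length. A *layer* produces a row that is shorter by one, through

$$v'_l=(1-\theta_l)v_l+\theta_lv_{l+1}.\tag{17}$$

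With default value $\theta_l=0$, a layer copies the row, drops its last cell, and lets selected cells combine with their right neighbor. With default value $\theta_l=1$, it drops the first cell and lets selected cells combine with their left neighbor.

We perform $R$ rounds of three layers, with default values $0,1,0$. In round $t$, accumulator $i$ crosses carrier $j=t-i$ whenever $1\le j\le d$. If $w'$ denotes the result of (16) and $\mu=(w'+\xi_j)/2$, the crossing is

$$(w,\xi_j)\to(\mu,\xi_j)\to(\mu,w')\to(\xi_j,w').\tag{18}$$

The three modified cells use $\theta=(1+\alpha_{ij})/2$, $-1$ and $-1$, respectively.

Before round $t$, accumulator $i$ has crossed $\min(\max(t-1-i,0),d)$ carriers. Hence each pair in (18) consists of adjacent cells, and the pairs are disjoint. Only padding cells are dropped during these rounds. Afterwards, we use copying layers until one cell remains.

The order of any two adjacent values is known in advance, independently of the solution $z$. Indeed, accumulators, values $\mu$, carriers and padding cells lie in the disjoint sets

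$$[-d,d],\qquad[4.5d,6.5d],\qquad[10d,12d],\qquad\{13d\}.$$

Carriers are ordered by their indices. Two values $\mu$ are never adjacent, since $\mu$ always occupies the left cell of a pair. Two accumulators are adjacent only in two situations. Either neither has started, and they are equal. Or both have finished, and their difference is $(c_i-c_{i-1})^{\mathrm t}\xi^z\ge0$.

*The image.* Place the initial row on the antidiagonal $k+l=\nu+1$, indexed by $l$. Place the successive rows on the antidiagonals above it. Below it, extend each column by a constant. Call this image $v^z$.

A pixel $(k,l)$ above the initial row is computed by (17) from its left parent $(k+1,l)$ and its right parent $(k,l+1)$. Therefore

$$(\nabla v^z)_{kl}=\Delta\cdot(-\theta,1-\theta),\tag{19}$$

where $\Delta$ is the right parent minus the left parent. For the other pixels with $l<\nu$, (19) holds with $\theta=0$, if cells $l$ and $l+1$ of the initial row are taken as parents. For $l=\nu$, the gradient vanishes.

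Define $u_{kl}=0$ if $l=\nu$, or if the parents are two padding cells or two accumulators that have not started. Otherwise, let $u_{kl}$ be the unit vector along $\sigma(-\theta,1-\theta)$, where $\sigma=\pm1$ is the known sign such that $\sigma\Delta\ge0$. The field $u$ is computed in $O(r^2)$ operations, without knowing a solution. The function

$$\mathcal G(v)=\sum_{k,l}\big(\|(\nabla v)_{kl}\|-u_{kl}^{\mathrm t}(\nabla v)_{kl}\big)$$

is a sum of nonnegative terms, and it vanishes at every positive multiple of $v^z$.

Let $g^{\mathrm t}v$ be the value of carrier $d$ minus that of accumulator 0 in the initial row of $v$. For $\kappa\in(0,1)$, to be fixed below, set

$$y=\nabla^{\mathrm t}u+\kappa g.$$

Expanding (15) gives

$$\mathcal J(\kappa v)=\mathcal J(0)+\kappa^2\big(\tfrac12\|v\|^2-g^{\mathrm t}v\big)+\kappa\mathcal G(v).\tag{20}$$

*Decoding.* We have $g^{\mathrm t}v^z=12d$ and $\|v^z\|\le13d\nu$. Minimizing (20) over the positive multiples of $v^z$ shows that $\min\mathcal J\le\mathcal J(0)-0.4\kappa^2/\nu^2$. Suppose that

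$$\mathcal J(x)\le\min\mathcal J+\kappa^2/(10\nu^2),\tag{21}$$

and put $v=x/\kappa$. Since $\|g\|^2=2$, (20) implies

$$g^{\mathrm t}v\ge1/(4\nu^2),\qquad\|v\|\le2\sqrt2,\qquad\mathcal G(v)\le\kappa.$$

Let $\eta=\sqrt\kappa$. For a unit vector $u$, the squared component of a vector $a$ orthogonal to $u$ is $(\|a\|-u^{\mathrm t}a)(\|a\|+u^{\mathrm t}a)$. Hence each $(\nabla v)_{kl}$ is within $O(\eta)$ of the ray $\mathbb R_+u_{kl}$. This is also true when $u_{kl}=0$. Thus $v$ satisfies every relation (17), and every prescribed order or equality between parents, up to $O(\eta)$.

These relations are invariant under addition of a constant. Subtract the initial value of accumulator 0, and let $\xi$ be the resulting initial values of the carriers. All accumulators then start within $O(r\eta)$ of zero. In each round, by (18), the carriers and the inactive accumulators are reproduced up to $O(\eta)$, and the active accumulators follow (16) up to $O(\eta)$. There are $O(r)$ rounds, and $\sum_j|\alpha_{ij}|\le1/12$. Accumulator $i$ therefore finishes at $c_i^{\mathrm t}\xi+O(r\eta)$.

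The prescribed order of the finished accumulators now gives $\ell_i^{\mathrm t}\xi\ge-O(r^3\eta)$. Moreover, $\tau(\xi)=g^{\mathrm t}v/(12d)\ge1/(48d\nu^2)$. Hence $z(\xi)/\tau(\xi)$ violates each constraint by $O(r^6\eta)$. After clipping to $[0,1]^r$, it satisfies $Az\le\beta+O(r^7\eta)\mathbf 1$.

Take $\eta$ to be a small constant times $\varepsilon/r^7$. Since $\min\mathcal J\le\mathcal J(0)=O(r^2)$, the stated relative accuracy implies (21). □

Suppose that (15) could be solved for $n$ pixels in $\tilde O(n^\gamma)$ operations, with $\gamma\ge1$. By Theorem 5.1, dense systems of $r$ inequalities on a box could then be solved in $\tilde O(r^{2\gamma})$ operations. Any $\gamma\le1.18$ would improve on the exponent $2.37\ldots$ obtained through fast matrix multiplication (Ref. 21). The same conclusion applies to the smooth potential $(\rho+\|(\nabla x)_{kl}\|^2)^{1/2}$ if the cost is polylogarithmic in $1/\rho$, since smoothing changes (15) by at most $n\sqrt\rho$. By contrast, anisotropic total variation reduces to maximum flows (Ref. 22).

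**Remark 5.1.** Kyng and Zhang (Ref. 23) proved that certain linear systems arising in interior point methods for total variation on general graphs are as hard as arbitrary linear systems. Ref. 24 reduces linear programming to two-commodity flow. Theorem 5.1 is in the same spirit, but it concerns the denoising problem itself, on the unweighted pixel grid, for any algorithm. It is a reduction, not an unconditional lower bound.

### 5.2 The general case

Lemma 3.2 holds for every function of the form (4). Sparsity only determines the cost of a step. Theorem 3.1 also applies to generalized flows with concave gains, where the objective is a weighted sum of node deficits. If the gains are Lipschitz and the data are bounded by $U$, it gives $D+N^{3/2}$ operations for $D$ arcs and $N$ nodes, up to a power of $\log((D+N)U/\varepsilon)$. Végh's combinatorial algorithm for this problem (Ref. 25) has a bound that is quadratic in $D$.

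Two limitations remain. First, Theorem 4.1 is nearly linear only when $M$ is at least of order $(m+n)^{3/2}$. Outside this range, Ref. 4 is faster for complete Euclidean data, and we do not know whether the extra term can be removed for incomplete data. Any improvement of Lemma 2.1 would carry over directly. Second, we have not analyzed rounding errors or performed numerical tests. The method of Theorem 4.1 relies on an elaborate flow algorithm, whereas that of Theorem 4.2 needs only Weiszfeld's map and the sparse diagonally dominant systems (14).
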